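# Exact volume sampling of positive semi-definite matrices from a near-optimal number of entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volume sampling selects $k$ columns of a matrix with probability proportional to the squared volume they span, and it gives optimal Frobenius norm guarantees for column subset selection. Existing algorithms for it read the whole matrix. We show that for an $n\times n$ positive semi-definite matrix, an *exact* sample can be drawn after reading $O(nk\log^3 n)$ entries in expectation. Up to logarithms, this is the cost of reading the selected columns. We also show that $\Omega(nk)$ entries per sample are necessary, even for approximate sampling. The main tool is an exact sampler for *every* strongly Rayleigh distribution on $k$-subsets which, after preprocessing, examines only $O(k\log^2 n)$ items per sample. Previous exact intermediate samplers were specific to determinants and needed order $k^2$ items, and the known general sampler using nearly $k$ items is approximate. Our output distribution does not depend on whether the preprocessing succeeds.

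## 1 Introduction

Let $L$ be an $n\times n$ positive semi-definite (psd) matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and let $1\le k\le\operatorname{rank}(L)$. *Volume sampling*, denoted $\mathrm{VS}_k(L)$, is the distribution on $k$-subsets of $[n]=\{1,\dots,n\}$ given by
$$\Pr(S)\ \propto\ \det\big(L_{:,S}^\top L_{:,S}\big)=\det\big((L^2)_S\big).$$
If $P_S$ is the projection onto the span of the selected columns, then for every $0\le r\le k$,
$$\mathbb E\,\|L-P_SL\|_F^2\ \le\ \frac{k+1}{k+1-r}\sum_{j>r}\lambda_j^2. \tag{1}$$
This bound holds for all matrices, with singular values in place of eigenvalues, and is essentially optimal [DRVW06, GS12].

A related distribution is the determinantal point process $k$-$\mathrm{DPP}(L)$, with $\Pr(S)\propto\det(L_S)$. It controls the trace norm error rather than the Frobenius error. Dereziński, Calandriello and Valko [DCV19] showed that $k$-$\mathrm{DPP}(L)$ can be sampled exactly in time $n\cdot\mathrm{poly}(k,\log n)$, which is sublinear in the size of $L$. Their result gives no such bound for $\mathrm{VS}_k(L)=k$-$\mathrm{DPP}(L^2)$, because even the diagonal of $L^2$ depends on every entry of $L$. We determine, up to logarithms, how many entries volume sampling needs.

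Throughout, $n\ge 2$ and $\widetilde O$ hides powers of $\log n$. Real arithmetic, square roots, comparisons and uniform random numbers have unit cost.

**Theorem 1.** *There is an algorithm which, given entry access to a psd matrix $L$, returns independent sets $S_1,S_2,\dots$ distributed exactly as $\mathrm{VS}_k(L)$. In expectation it reads*

*a) $O(nk\log^3n)$ entries for $S_1$,*

*b) $O(nk\log^2n)$ entries for each later $S_i$,*

*and it spends $\widetilde O(nk^2+k^4)$ time per set. Conversely, if $sk\le n/100$, any algorithm that produces $s$ independent samples, even with total variation error $1/10$, reads at least $snk/40$ entries in expectation on some input.*

By (1), we obtain $\lceil r/\eta\rceil+r-1$ columns whose expected squared error is within a factor $1+\eta$ of the best rank $r$ approximation, from $\widetilde O(nr/\eta)$ entries. Given $S$, we can also draw a row set $S'$ with probability proportional to $\det(L_{S',S})^2$ without reading further entries. The resulting cross approximation $L_{:,S}L_{S',S}^{-1}L_{S',:}$ has expected squared Frobenius error at most $(k+1)^2\sum_{j>k}\lambda_j^2$ [ZO18].

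Theorem 1 rests on a result that does not involve determinants. The generating polynomial of a distribution $\mu$ on $k$-subsets of $[n]$ is
$$g(w)=\sum_S\mu(S)\prod_{i\in S}w_i .$$
The distribution is *strongly Rayleigh* if $g$ has no zero whose coordinates all lie in the open upper half-plane. Examples include $k$-DPPs and weighted spanning trees [BBL09, AOR16].

**Theorem 2.** *Let $\mu$ be strongly Rayleigh. Suppose we are given one set in its support and an oracle that evaluates a fixed positive multiple of $g$. There is an algorithm that returns independent exact samples from $\mu$ such that, in expectation,*

*a) preprocessing takes $O(nk\log n)$ evaluations,*

*b) each sample takes $O(k\log^2n)$ evaluations, whose arguments are supported on $O(k\log^2n)$ items in total.*

| | exact | all strongly Rayleigh | intermediate sample size | entries read for $\mathrm{VS}_k(L)$ |
|---|:-:|:-:|:-:|:-:|
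| [DR10, KT11, GS12] | yes | no | – | $n^2$ |
| [DCV19, CDV20] | yes | no | $k^2$ | $n^2$ |
| [AD20] | no | yes | $k^2$ | $n^2$ |
| [ALV22] | no | yes | $k$ | $n^2$ |
| **this paper** | yes | yes | $k$ | $nk$ |

*Table 1: Worst-case guarantees, ignoring logarithms. In the last column, DPP samplers are applied to the kernel $L^2$.*

The main obstacle to exactness is that a sublinear algorithm cannot verify its own estimates. By Turán's theorem, after seeing $q$ off-diagonal zeros it still cannot exclude an all-ones block of size $n^2/(2q+n)$. Yet a block of size about $\sqrt{n/k}$ already changes $\mathrm{VS}_k(L)$ substantially. The sampler must therefore remain correct when its estimates are wrong.

As in [DCV19], we pass through an intermediate sequence $\sigma$, which consists of a true sample hidden among i.i.d. items:
$$[n]\ \xrightarrow{\ \text{coalescing Gibbs sampler}\ }\ (\sigma_1,\dots,\sigma_N)\ \xrightarrow{\ \text{pruning}\ }\ S.$$
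Accepting or rejecting all of $\sigma$ at once leads to $N$ of order $k^2$. Instead, we update one position at a time, starting from an exact sample that is never actually drawn. Most updates do not depend on the current state. Negative dependence lets us decide the others from upper and lower bounds on the state. With $N=O(k\log n)$, the number of undecided positions decays geometrically, so the final sequence is determined without knowledge of the initial sample.

**Related work.** Intermediate sampling was developed in [DWH18, DWH19, Der19] and extended to full-rank kernels in [DCV19]. Its refinement [CDV20] samples a $k$-DPP exactly in worst-case time $\widetilde O(nk^{6.5}+k^{9.5})$. Corollary 1 below lowers this to $\widetilde O(nk^2+k^4)$. For projection kernels with exactly known marginals, $O(k\log k)$ proposals suffice [BTA23].

The closest result to Theorem 2 is due to Anari, Liu and Vuong [ALV22]. They reduce *approximate* sampling of strongly Rayleigh distributions to domains of size $\widetilde O(k)$. They need only a sampler on the small domain, whereas we evaluate $g$ there, and their running time for $k$-DPPs has a better dependence on $k$.

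Musco and Woodruff [MW17] showed that psd matrices admit Frobenius norm low-rank approximation in sublinear time, and [BCW20] obtained the optimal number of entries up to logarithms. These algorithms do not sample from $\mathrm{VS}_k(L)$. The survey [EKN26] discusses the computational difference between volume sampling and $k$-DPP sampling. To our knowledge, no sublinear volume sampler for psd matrices was known, exact or approximate.

Our coupling follows coupling from the past [PW96] and its versions for repulsive systems [HN98, KM00, Hub04]. It was applied to DPPs directly in [DFL13]. What makes it efficient here for every input is that we apply it to the intermediate sequence.

## 2 Exact sampling using any anchor

**Notation.** We write $\mathbf 1_S$ for the indicator vector of $S$, $\mathbf 1_i$ for that of $\{i\}$, and $\mathbf 1$ for the all-ones vector. Fix a strongly Rayleigh $\mu$. Items that belong to no set in its support will never be drawn, so we delete them in the analysis. When $g(w)>0$, define the *scores* and their sum by
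$$\tau(w)=\nabla\log g(w),\qquad \Phi(w)=\langle\mathbf 1,\tau(w)\rangle .$$

The polynomial $g$ is hyperbolic with respect to every positive vector [BBL09]. The next statement combines Gårding's theory of such polynomials with the Helton–Vinnikov theorem.

**Proposition 1** ([Går59, HV07, LPR05]). *There is a closed convex cone $\Lambda\supseteq\mathbb R^n_{\ge0}$, with interior $\Lambda^\circ=\{y\in\Lambda:g(y)>0\}$, that has the following property. For all $y\in\Lambda^\circ$ and $u,v\in\mathbb R^n$ there are real symmetric $k\times k$ matrices $U,V$ such that, for all $t,a,b$,*
$$g(ty+au+bv)=g(y)\det(tI+aU+bV),$$
*and $ty+au+bv\in\Lambda$ if and only if $tI+aU+bV$ is psd.*

For vectors, $u\preceq v$ means $v-u\in\Lambda$. This is implied by the coordinatewise inequality $u\le v$. For matrices, $\preceq$ is the usual psd order. The following facts are proved in Appendix A.

**Lemma 1.** *Let $y\in\Lambda^\circ$ and $u\in\Lambda$.*

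1. *$\langle y,\tau(y)\rangle=k$, and $\tau(cy)=\tau(y)/c$ for $c>0$.*
2. *If $y\preceq y'$, then $y'\in\Lambda^\circ$ and $\langle u,\tau(y')\rangle\le\langle u,\tau(y)\rangle$.*
3. *$u\preceq\langle u,\tau(y)\rangle\,y$.*
4. *A vector $v$ lies in $\Lambda$ if and only if $t\mapsto g(v+ty)$ has nonnegative coefficients. This can be tested with $k+1$ evaluations.*

**Definition 1.** An *anchor* is a vector $h\ge0$ with $g(h)>0$. It determines
$$p_i=\frac{\tau_i(h)}{\Phi(h)},\qquad v_i=\frac{\mathbf 1_i}{\tau_i(h)},\qquad m=\sum_ip_iv_i=\frac{\mathbf 1}{\Phi(h)}.$$
For $N\ge k$, the *intermediate distribution* on $[n]^N$ is
$$\pi(\sigma)\ \propto\ g\Big(\sum_{a=1}^N v_{\sigma_a}\Big)\prod_{a=1}^Np_{\sigma_a}.$$

These quantities are well defined, since $\tau_i(h)\ge\tau_i(\mathbf 1)/\|h\|_\infty>0$ by Lemma 1. The next lemma adapts the composition property of [DWH18, DWH19] and the reverse iterative sampler of [DW18].

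**Lemma 2.** *(a) Draw $S\sim\mu$ and place it in uniformly random order on a uniformly random $k$-subset $J\subseteq[N]$. Fill the other positions i.i.d. from $p$. Then $\sigma\sim\pi$, and $\Pr(J\mid\sigma)\propto g(\sum_{a\in J}v_{\sigma_a})$.*

*(b) Let $u_1,\dots,u_N$ be positive multiples of coordinate vectors. Put $G(A)=g(\sum_{a\in A}u_a)$, and suppose $G([N])>0$. We can draw a $k$-subset $J$ with probability $G(J)/G([N])$ using $O(N+k\log N)$ evaluations in expectation. We call this pruning.*

**Proof.** The polynomial $g(\sum_at_au_a)$ is multiaffine and homogeneous of degree $k$ in $t$. Hence
$$G(A)=\sum_{J\subseteq A,\ |J|=k}G(J).\tag{2}$$
In (a), the probability of $(\sigma,J)$ is proportional to $\mu(\sigma_J)\prod_{a\notin J}p_{\sigma_a}$, where $\mu(\sigma_J)=0$ if $\sigma_J$ has a repeated item. This is in turn proportional to $g(\sum_{a\in J}v_{\sigma_a})\prod_{a}p_{\sigma_a}$. Summing over $J$ with (2) proves (a).

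For (b), start from $A=[N]$. While $|A|>k$, pick $a\in A$ uniformly and delete it with probability $G(A-a)/G(A)$. By (2), $\sum_{a\in A}G(A-a)=(|A|-k)G(A)$. So a deletion takes $|A|/(|A|-k)$ attempts on average, and it removes $a$ with probability $G(A-a)/((|A|-k)G(A))$. These probabilities telescope along each of the $(N-k)!$ deletion orders that lead to $J$, which gives $G(J)/G([N])$ in total. ∎

Pruning $\sigma\sim\pi$ therefore yields a sample from $\mu$. Pruning $\mathbf 1_1,\dots,\mathbf 1_n$ also yields one, with $O(n\log n)$ evaluations. We call the latter the *slow sampler*.

We next implement the Gibbs sampler for $\pi$. To update position $a$, let $w=\sum_{b\ne a}v_{\sigma_b}$. The new item $x$ must have probability proportional to $p_x\,g(w+v_x)$. If $g(w)>0$, multiaffinity makes this proportional to $p_x(1+r_x(w))$, where
$$r_x(w)=\langle v_x,\tau(w)\rangle=\frac{g(w+v_x)}{g(w)}-1\ \ge\ 0 .$$

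**Definition 2.** Let $\varepsilon=1/64$. A *tape* is a sequence of i.i.d. pairs $(x,u)$, with $x\sim p$ and $u$ independently uniform on $[-1,\varepsilon]$, ending with the first pair that has $u\le0$.

The *reference chain* uses a fresh tape for each update. If $g(w)>0$ and $\max_xr_x(w)\le\varepsilon$, the new item is the first $x$ on the tape with $u\le r_x(w)$. Otherwise the chain ignores the tape and draws from the conditional distribution directly, using independent randomness.

In the first case, $x$ is accepted with probability $(1+r_x(w))/(1+\varepsilon)$. So both cases perform a Gibbs update, and the reference chain preserves $\pi$.

We run $T$ *phases*. An odd phase updates the first half of the positions in order, and an even phase updates the second half. The other half is *resting*. Algorithm 1 tracks the reference chain without knowing its initial items on $J$. After an update, a position is either *settled*, with a known item, or *open*, with a list of possible items.

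> **Algorithm 1.** *Input:* an anchor $h$, an even $N\ge2k$, and $T\ge2$.
>
> 1. Choose a uniform $k$-subset $J\subseteq[N]$. Fill the positions outside $J$ i.i.d. from $p$. Draw $NT/2$ tapes, one for each update.
> 2. For $t=1,\dots,T$:
>    - Let $z_t$ be the sum of $v_x$ over the resting positions whose latest tape consists of a single pair $(x,u)$. For $t=1$, sum instead over the initial items of the resting positions outside $J$. If $z_t\not\succeq h/\varepsilon$, go to Step 4.
>    - Process each position $a$ of the phase, with its tape, as follows.
>      - If $t\le2$ and the tape has a single pair $(x,u)$, settle $a$ at $x$.
>      - If $t\ge3$, let $w^-$ be the sum of $v_x$ over the settled positions other than $a$. Let $w^+$ be $w^-$ plus the sum of $v_x$ over all list entries of the open positions other than $a$. Call a pair $(x,u)$ *ambiguous* if $r_x(w^+)<u\le r_x(w^-)$. If the tape has no ambiguous pair, settle $a$ at the first $x$ with $u\le r_x(w^+)$.
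>      - In all other cases $a$ becomes open, and its list consists of all items on its tape.
> 3. If all positions are settled, let $\sigma$ be their items and go to Step 5.
> 4. *(Fallback.)* Draw a set with the slow sampler and place it on $J$ in random order. Run all $T$ phases of the reference chain with the initial items and tapes from Step 1. Let $\sigma$ be the result.
> 5. Prune $\sigma$ and return the remaining items.

**Theorem 3.** *For every anchor and all admissible $N$ and $T$, Algorithm 1 returns $S\sim\mu$.*

**Proof.** Imagine performing Step 4 on every run, and call its result $\sigma^*$. Its initial state has law $\pi$ by Lemma 2, so $\sigma^*\sim\pi$. It suffices to show that $\sigma=\sigma^*$ whenever Step 4 is skipped.

We prove two claims by induction over the updates. First, the reference chain uses its tape. Second, after the update, its item equals the settled item or belongs to the open list.

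Consider an update in phase $t$, and let $w$ be the vector used by the reference chain. By induction $w\ge z_t$, and the test in Step 2 gives $z_t\succeq h/\varepsilon$. By Lemma 1, $g(w)>0$ and, for every item $x$,
$$r_x(w)\le\langle v_x,\tau(h/\varepsilon)\rangle=\varepsilon. \tag{3}$$
So the tape is used, and the new item appears on it. This proves both claims if $t\le 2$ or if the position becomes open.

If $t\ge3$, induction also gives $z_t\le w^-\le w\le w^+$. Hence $r_x(w^+)\le r_x(w)\le r_x(w^-)$ by Lemma 1. For a pair that is not ambiguous, $u\le r_x(w)$ is therefore equivalent to $u\le r_x(w^+)$. So a settled position receives the same item as in the reference chain. ∎

Conditionally on any anchor, repeated runs are i.i.d. with law $\mu$. They therefore remain i.i.d. when they share a randomly constructed anchor.

## 3 Conditions for fast coalescence

The anchor affects how often the fallback is used, and one inequality is enough to make this rare.

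**Definition 3.** An anchor $h$ is *balanced* if $h\preceq8k\,m$.

We need a Chernoff bound in the order $\preceq$. Bounds of this type appear in [SZ22], and we prove the version we use in Appendix A.

**Lemma 3.** *Let $u_1,\dots,u_M$ be i.i.d. finitely supported random vectors with mean $y\in\Lambda^\circ$ and $0\preceq u_a\preceq By$. With probability at least $1-2k\,e^{-M/(8B)}$,*
$$\tfrac12y\ \preceq\ \tfrac1M\textstyle\sum_au_a\ \preceq\ 2y.$$

**Bounding the fallback probability.** An open position can create ambiguity for any of the $n$ items. The key step below uses homogeneity to show that its total effect on all of them is small.

**Theorem 4.** *If $h$ is balanced and $N\ge4096k$, then Algorithm 1 reaches Step 4 with probability at most*
$$2kT\,e^{-N/(256k)}+12N\,2^{-T}.$$

**Proof.** Let $\mathcal G_t$ be the event that $z_s\succeq(N/8)m$ for all $s\le t$. It does not depend on the tapes of phase $t$ or of later phases. On $\mathcal G_t$ the first $t$ tests pass, because $(N/8)m\succeq Nh/(64k)\succeq h/\varepsilon$.

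By Lemma 1, $v_x\preceq\langle v_x,\tau(h)\rangle h=h\preceq8km$. Given $J$, the vector $z_1$ is a sum of at least $N/4$ i.i.d. vectors with mean $m$. For $t\ge2$, the vector $z_t$ is a sum of $N/2$ i.i.d. vectors, each equal to some $v_x$ or to zero, with mean $m/(1+\varepsilon)$. Lemma 3 gives
$$\Pr(\mathcal G_T^c)\le2kT\,e^{-N/(256k)}.$$

Let $D_t$ be the total length of the open lists created in phase $t$, and let $d_t$ be the expectation of $D_t$ restricted to $\mathcal G_t$. A tape has expected length $1+\varepsilon$, so $d_1,d_2\le N$.

Now fix an update in a phase $t\ge3$. Condition on everything before its tape, and assume that $\mathcal G_t$ holds. Let $D$ be the total length of the open lists at the other positions. Since $w^\pm\ge z_t$, the bound (3) holds for $w^\pm$. A fresh pair is therefore ambiguous with probability $\Delta/(1+\varepsilon)$, where
$$\Delta=\sum_xp_x\big(r_x(w^-)-r_x(w^+)\big)=\big\langle m,\ \tau(w^-)-\tau(w^+)\big\rangle .$$
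The vector $(8/N)w^--m$ lies in $\Lambda$. Applying part 2 of Lemma 1, then part 1, and then (3), we get
$$\Delta\ \le\ \frac8N\big\langle w^-,\tau(w^-)-\tau(w^+)\big\rangle\ =\ \frac8N\big\langle w^+-w^-,\tau(w^+)\big\rangle\ \le\ \frac{8\varepsilon D}N. \tag{4}$$

Let $\ell$ be the length of the tape. Only pairs with $u>0$ can be ambiguous. Given $\ell$, each of the first $\ell-1$ pairs is ambiguous with probability $\Delta/\varepsilon$. Since $\ell$ is geometric, $\mathbb E[\ell(\ell-1)]=2\varepsilon(1+\varepsilon)$. The expected length of the open list created by this update is thus at most
$$\mathbb E[\ell(\ell-1)]\,\frac\Delta\varepsilon\ \le\ \frac{16\varepsilon(1+\varepsilon)D}{N}.$$

Phase $t$ has $N/2$ updates, and $D\le D_{t-2}+D_{t-1}+D_t$ at each of them. The events $\mathcal G_t$ are decreasing and $8\varepsilon(1+\varepsilon)\le1/7$, so
$$d_t\le\tfrac17(d_{t-2}+d_{t-1}+d_t).$$
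Hence $d_t\le(d_{t-2}+d_{t-1})/6$, and by induction $d_t\le4N2^{-t}$. On $\mathcal G_T$, the fallback occurs only if $D_{T-1}+D_T\ge1$. This has probability at most $d_{T-1}+d_T\le12N2^{-T}$. ∎

**Finding a balanced anchor.** We use a homotopy in the spirit of ridge leverage score algorithms such as [RCCR18]. It needs samples from the score distribution but never its normalizing constant, which will be unavailable in Section 4.

Given $S_0$ in the support of $\mu$, set $h_0=\mathbf 1_{S_0}$ and
$$h_{t+1}=h_0+\frac{4k}N\sum_{a=1}^N\frac{\mathbf 1_{x_a}}{\tau_{x_a}(h_t)},\qquad x_1,\dots,x_N\ \text{i.i.d. from }\frac{\tau(h_t)}{\Phi(h_t)}. \tag{5}$$
Every $h_t$ is an anchor with at most $N+k$ nonzero coordinates.

**Lemma 4.** *If $t\ge1+\log_2\Phi(h_0)$, then $h_t$ is balanced with probability at least $1-2kt\,e^{-N/(72k)}$.*

**Proof.** Put $s_0=0$, $s_{j+1}=4k/\Phi(h_j)$ and $y_j=h_0+s_j\mathbf 1$. We maintain the invariant $y_j/2\preceq h_j\preceq2y_j$, which holds for $j=0$. By Lemma 1, the invariant implies
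$$s_j\Phi(h_j)\le2s_j\Phi(y_j)\le2\langle y_j,\tau(y_j)\rangle=2k. \tag{6}$$
In particular, $s_{j+1}\ge2s_j$.

Given $h_j$, the vector $h_{j+1}$ is an average of $N$ i.i.d. vectors with mean $y_{j+1}$. By part 3 of Lemma 1, each of them satisfies
$$h_0+4k\,\mathbf 1_x/\tau_x(h_j)\ \preceq\ h_0+4kh_j\ \preceq\ 9k\,y_{j+1}.$$
By Lemma 3, the invariant persists except with probability $2ke^{-N/(72k)}$.

If it persists up to time $t$, then $s_t\ge2^{t-1}s_1\ge1$. Using (6) again,
$$h_t\preceq2y_t\preceq4s_t\mathbf 1\preceq8k\,\mathbf 1/\Phi(h_t).\qquad∎$$

**Proof of Theorem 2.** For $S$ in the support of $\mu$,
$$\Phi(\mathbf 1_S)=\sum_{i\in S}\ \sum_{j\notin S-i}\frac{\mu(S-i+j)}{\mu(S)},\qquad\text{so}\qquad\mathbb E_{S\sim\mu}\,\Phi(\mathbf 1_S)\le nk. \tag{7}$$
The down-up walk deletes a uniform element of the current set and adds one with probability proportional to the weight of the resulting set. For strongly Rayleigh $\mu$, it comes within total variation distance $\delta$ of $\mu$ after $O(k\log(k/\delta))$ steps, from any start in the support [ALOVV21]. Each step takes at most $n$ evaluations.

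By (7) and Markov's inequality, $O(nk\log n)$ evaluations thus produce $S_0$ with $\Phi(\mathbf 1_{S_0})\le n^8$, except with probability $2n^{-6}$. Choose $N=\Theta(k\log n)$ and $T=\Theta(\log n)$ with large enough constants. Run $\Theta(\log n)$ rounds of (5), each using $n+1$ evaluations, and store the final distribution $p$ in an alias table.

By Lemma 4 and Theorem 4, a given run of Algorithm 1 falls back with probability $O(n^{-6})$, counting the randomness of the preprocessing. The fallback takes $O(nNT)$ evaluations in expectation, so its contribution is negligible. Otherwise, a run uses $O(1)$ evaluations per drawn item, $k+1$ per phase, and those needed for pruning. All of them involve only the support of $h$ and the drawn items, whose expected number is $O(NT)=O(k\log^2n)$. ∎

## 4 Reduction from volume sampling to k-DPPs

Apart from the fallback, Algorithm 1 and (5) need three things: a good initial set, evaluations of $g$ on items already drawn, and draws from $p$. We now supply these for $\mathrm{VS}_k(L)$, using four fixed-size DPP samples with kernel $L$.

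Let $e_k(X)$ be the $k$th elementary symmetric polynomial of the eigenvalues of $X$. By the Cauchy–Binet formula, the $k$-DPP of the Gram matrix of vectors $c_1,\dots,c_n$ has
$$g(w)\propto e_k\Big(\sum_jw_jc_jc_j^\top\Big).$$
If $w$ has $d$ nonzero coordinates and their Gram matrix is known, a characteristic polynomial computation evaluates this in time $O(d^3)$. The scores have a simple form. The proofs of Lemmas 5–7 and Corollary 1 are in Appendix B.

**Lemma 5.** *Let $h$ be an anchor and $X=\sum_jh_jc_jc_j^\top$. Then $p_j\propto c_j^\top(I-Q)c_j$, where*
$$Q=\sum_{i=1}^{k-1}(-1)^{i-1}\frac{e_{k-1-i}(X)}{e_{k-1}(X)}X^i$$
*satisfies $0\preceq Q\preceq I$ and $\operatorname{tr}Q=k-1$.*

**Corollary 1.** *Independent exact samples from $k$-$\mathrm{DPP}(L)$ can be drawn at the following expected cost. The first takes $O(nk\log^2n)$ entries and $\widetilde O(nk^2+k^4)$ time. Each later one takes $\widetilde O(k^2)$ entries and $\widetilde O(k^4)$ time.*

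From now on, $c_j$ is the $j$th column of $L$. Let $\Phi_L$ and $\Phi_{L^2}$ denote the score sums for $k$-$\mathrm{DPP}(L)$ and $\mathrm{VS}_k(L)$. A good initial set for the first distribution is also good for the second.

**Lemma 6.** *If $|S|=k$ and $\det L_S>0$, then $\Phi_{L^2}(\mathbf 1_S)\le4k\,\Phi_L(\mathbf 1_S)^2$.*

We also need a set $C$ whose Nyström residual $R=L-L_{:,C}L_C^{-1}L_{C,:}\succeq0$ has small trace. If pivoted Cholesky terminates within $2k$ steps, its pivots give $R=0$. Otherwise, draw three independent sets from $2k$-$\mathrm{DPP}(L)$ and keep the one with the smallest $\operatorname{tr}R$.

Put $\theta=\sum_{j\ge k}\lambda_j>0$. Applying (1) to $L^{1/2}$ with $2k$ columns and $r=k-1$ shows that each of the three traces has mean at most $2\theta$. Their minimum exceeds $x$ with probability at most $(2\theta/x)^3$. Integrating,
$$\mathbb E\,(\operatorname{tr}R)^2\le12\,\theta^2. \tag{8}$$

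The last ingredient is a standard form of leverage score regression [DMM06].

**Lemma 7.** *Let $U\in\mathbb R^{n\times d}$ have orthonormal columns. In expected time $\widetilde O(nd^2)$ we can draw $Z\in\mathbb R^{d\times n}$ with $O(d\log(2d))$ nonzero columns such that $ZU=I$ and, for every fixed $y$,*
$$\mathbb E\,\|(I-UZ)y\|^2\le2\,\|(I-UU^\top)y\|^2.$$

Computing even one score requires a whole column of $L$. The next result draws exactly from the score distribution while reading only $O(n)$ entries per draw. It does so by screening columns with single entries.

**Theorem 5.** *Let $h$ be any anchor for $\mathrm{VS}_k(L)$, possibly depending on $C$, with $O(k\log n)$ nonzero coordinates. After a setup using $O(nk\log^2n)$ entries and $\widetilde O(nk^2+k^4)$ expected time, we can draw independent items exactly from $p$. Each draw takes $O(n)$ entries and $\widetilde O(nk)$ time in expectation, where the expectation includes $C$ and the setup.*

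**Proof.** Let $U$ be an orthonormal basis for the span of the columns indexed by $C\cup\operatorname{supp}(h)$. Its dimension is $d=O(k\log n)$. Take $Q$ from Lemma 5, and put
$$\gamma_j=c_j^\top(I-Q)c_j,\qquad\Gamma=\sum_j\gamma_j=\operatorname{tr}\big((I-Q)L^2\big).$$
The range of $Q$ lies in that of $U$, so $Q\preceq UU^\top$. Since $0\preceq Q\preceq I$ and $\operatorname{tr}Q=k-1$, we also have $\operatorname{tr}(QL^2)\le\sum_{j<k}\lambda_j^2$. Hence
$$\Gamma\ge\|(I-UU^\top)L\|_F^2,\qquad\Gamma\ge\sum_{j\ge k}\lambda_j^2\ge\frac{\theta^2}n. \tag{9}$$

*Setup.* Draw $Z$ as in Lemma 7, and let $\Pi=UZ$ and $E=(I-\Pi)L$. Reading $O(d\log(2d))$ rows of $L$ gives $ZL$. After that, one entry of $E$ costs one entry of $L$ and $O(d)$ time. Using also the diagonal of $L$, compute all $R_{jj}$ and
$$f_j=(\Pi c_j)^\top(I-Q)(\Pi c_j),\qquad\alpha_i=\big[(I-\Pi)L(I-\Pi)^\top\big]_{ii}.$$
Representing $Q$ in the basis $U$, this takes $\widetilde O(nd^2+kd^3)$ time.

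Let $E_j$ be the $j$th column of $E$. Since $c_j=\Pi c_j+E_j$ and $0\preceq I-Q\preceq I$,
$$\gamma_j\le2f_j+2\|E_j\|^2,\qquad f_j\le2\gamma_j+2\|E_j\|^2. \tag{10}$$
Moreover, $I-\Pi$ annihilates the columns indexed by $C$. Thus $E=(I-\Pi)R$, and $\alpha_i$ is the squared norm of the $i$th row of $(I-\Pi)R^{1/2}$. By Cauchy–Schwarz,
$$E_{ij}^2\le\alpha_iR_{jj}. \tag{11}$$

*Drawing an item.* Let $W=\sum_jf_j+(\sum_i\alpha_i)\operatorname{tr}R$. Repeat the following trial until it returns an item.

1. With probability $\sum_jf_j/W$, *nominate* an index $j$ drawn proportionally to $f_j$.
2. Otherwise, independently draw $i$ proportionally to $\alpha_i$ and $j$ proportionally to $R_{jj}$. Read $L_{ij}$, and nominate $j$ with probability $E_{ij}^2/(\alpha_iR_{jj})$.
3. If $j$ was nominated, read column $j$ and return $j$ with probability $\gamma_j/(2f_j+2\|E_j\|^2)$.

By (10) and (11), these are valid probabilities for every outcome of the setup. A trial nominates $j$ with probability $(f_j+\|E_j\|^2)/W$, so it returns $j$ with probability $\gamma_j/(2W)$. The output therefore has law exactly $p$.

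*Cost.* Given the setup, the expected number of trials is $2W/\Gamma$. By (10), the expected number of nominations is
$$\frac{2\big(\sum_jf_j+\|E\|_F^2\big)}\Gamma\le4+\frac{6\|E\|_F^2}\Gamma .$$
Apply Lemma 7 to the columns of $L$ and of $R^{1/2}$. Together with (9), this gives $\mathbb E_Z\|E\|_F^2\le2\Gamma$ and $\mathbb E_Z\sum_i\alpha_i\le2\operatorname{tr}R$. So there are at most 16 nominations in expectation. By (8)–(10), the expected number of trials is at most
$$12+\frac{4n\,\mathbb E(\operatorname{tr}R)^2}{\theta^2}\le60n.$$
Steps 1 and 2 cost at most one entry and $O(d)$ time. A nomination costs $n$ entries and $O(nd)$ time. ∎

**Proof of the upper bounds in Theorem 1.** Use Corollary 1 to obtain $C$ and a set $S_0\sim k$-$\mathrm{DPP}(L)$. By (7), Markov's inequality and Lemma 6, we have $\Phi_{L^2}(\mathbf 1_{S_0})\le4n^{17}$ except with probability $n^{-6}$.

With $N$ and $T$ as before, run $\Theta(\log n)$ rounds of (5) for $\mu=\mathrm{VS}_k(L)$. Then run Algorithm 1 once for each requested sample. Make all draws from $p$ by Theorem 5. The samples are exact and independent by Theorem 3.

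There are $O(\log n)$ setups, which read $O(nk\log^3n)$ entries in total. The homotopy and each run of Algorithm 1 make $O(k\log^2n)$ draws in expectation, which read $O(nk\log^2n)$ entries.

The column of every drawn item has been read, so evaluating $g$ needs no further entries. Forming the Gram matrix takes $\widetilde O(nk^2)$ expected time, and the evaluations take $\widetilde O(k^4)$. Here we use that the total tape length is a sum of geometric variables, so its $q$th moment is $O((NT)^q)$ for each fixed $q$.

Finally, the fallback has probability $O(n^{-6})$. It costs $n^2$ entries and $\widetilde O(n^5)$ expected time, so its contribution is negligible. ∎

## 5 Lower bound

For $k$-$\mathrm{DPP}(L)$, preprocessing makes later samples nearly independent of $n$ in cost. For volume sampling, the cost keeps growing linearly with the number of samples until it reaches order $n^2$. The proof uses a hidden block, as in the lower bounds of [MW17].

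**Proof of the lower bound in Theorem 1.** Let $b=\lceil3\sqrt{n/(sk)}\rceil$, so that $b\le4\sqrt{n/(sk)}$ and $n-b\ge k$. For a $b$-subset $B\subseteq[n]$, let $L^B$ be the identity matrix with its $B\times B$ block replaced by ones. This matrix is psd.

A set of $k$ columns of $L^B$ has squared volume $1$ if it misses $B$, squared volume $b$ if it meets $B$ once, and volume zero otherwise. The odds that one sample meets $B$ are therefore
$$\frac{b^2\binom{n-b}{k-1}}{\binom{n-b}{k}}\ge\frac{b^2k}n .$$
So $s$ independent samples all miss $B$ with probability at most
$$(1+b^2k/n)^{-s}\le(1+sb^2k/n)^{-1}\le1/10.$$
An algorithm with total variation error $1/10$ must thus output an element of $B$ with probability at least $4/5$.

Choose $B$ uniformly, and run the algorithm on $I$ and on $L^B$ with the same randomness. Let $q$ be its expected number of queries on $I$. The two runs agree unless the run on $I$ reads an off-diagonal entry in $B\times B$, which has probability at most $qb^2/n^2$. The output on $I$ meets $B$ with probability at most $skb/n$. Hence
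$$\frac45\le\frac{qb^2}{n^2}+\frac{skb}n\le\frac{16q}{snk}+\frac25,$$
which gives $q\ge snk/40$. ∎

**Discussion.** Our optimality claim concerns the number of entries read. We do not claim that the running time $\widetilde O(nk^2+k^4)$ is optimal, and we have not optimized the constants or implemented the algorithms. Unlike the resampling bound of [DCV19], ours retains logarithmic factors in $n$, which pay for the fallback.

## A Deferred proofs for the general sampler

**Proof of Lemma 1.** Part 1 follows from homogeneity.

For part 2, put $v=y'-y\in\Lambda$. The segment from $y$ to $y'$ lies in $\Lambda^\circ$, because $\Lambda$ is a convex cone. At any point of this segment, Proposition 1 represents $u$ and $v$ by psd matrices $U$ and $V$, and there
$$\partial_v\partial_u\log g=-\operatorname{tr}(UV)\le0.$$
Integrating along the segment proves the claim.

For part 3, apply Proposition 1 at $y$. Then $\langle u,\tau(y)\rangle=\operatorname{tr}U$, and $(\operatorname{tr}U)I-U$ is psd.

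For part 4, $g(v+ty)=g(y)\det(V+tI)$. If $V$ is psd, the coefficients are nonnegative. Conversely, if the coefficients are nonnegative, there is no positive root, so $V$ has no negative eigenvalue. The coefficients can be found by interpolation. ∎

**Proof of Lemma 3.** We follow the matrix argument of [AW02], which involves only two vectors at a time. For $u\in\mathbb R^n$, let $\xi_1(u),\dots,\xi_k(u)$ be the roots of $t\mapsto g(ty-u)$. They are the eigenvalues of the matrix representing $u$ in Proposition 1. For $\beta\ne0$, define
$$\Psi(u)=\sum_je^{\beta\xi_j(u)}.$$
This function is smooth, since locally it is a contour integral of $e^{\beta t}\,\partial_t\log g(ty-u)$. Also $\partial_y\Psi=\beta\Psi$.

Let $0\preceq v\preceq By$, and represent $u,v$ by $U,V$. The spectrum of $V$ lies in $[0,B]$, so convexity gives $e^{\beta V}\preceq I+\frac{e^{\beta B}-1}BV$. By the Golden–Thompson inequality,
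$$\Psi(u+v)\le\operatorname{tr}\big(e^{\beta U}e^{\beta V}\big)\le\Psi(u)+\frac{e^{\beta B}-1}{\beta B}\,\partial_v\Psi(u).$$
The right side is affine in $v$. Taking $v=u_a$, which has mean $y$, and iterating from $\Psi(0)=k$, we get
$$\mathbb E\,\Psi\Big(\sum_au_a\Big)\le k\exp\Big(\frac MB\big(e^{\beta B}-1\big)\Big).$$

Now apply Markov's inequality. With $\beta=\ln2/B$, some root for $\sum_au_a$ exceeds $2M$ with probability at most $ke^{-(2\ln2-1)M/B}$. With $\beta=-\ln2/B$, some root is below $M/2$ with probability at most $ke^{-(1-\ln2)M/(2B)}$. Both bounds are at most $ke^{-M/(8B)}$. ∎

## B Deferred proofs for the reduction

**Proof of Lemma 5.** We have $\tau_j(h)=c_j^\top\nabla e_k(X)\,c_j/e_k(X)$. Let $x$ be the vector of eigenvalues of $X$, and let $x_{-a}$ be $x$ with its $a$th coordinate omitted. On the $a$th eigenvector of $X$, the matrix $\nabla e_k(X)$ has eigenvalue
$$e_{k-1}(x_{-a})=\sum_{i=0}^{k-1}(-x_a)^i\,e_{k-1-i}(x).$$
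Thus $\nabla e_k(X)=e_{k-1}(X)(I-Q)$, where $e_{k-1}(X)>0$ because $e_k(X)>0$. The properties of $Q$ follow from $0\le e_{k-1}(x_{-a})\le e_{k-1}(x)$ and
$$\sum_a\big(e_{k-1}(x)-e_{k-1}(x_{-a})\big)=(k-1)\,e_{k-1}(x).\qquad∎$$

The next two proofs use an exchange identity familiar from rank-revealing factorizations [GE96]. Write $L$ as the Gram matrix of vectors $b_1,\dots,b_n$. Suppose $\det L_S>0$, and put $F=L_S^{-1}L_{S,:}$ and $R^S=L-L_{:,S}F$. Then for $i\in S$ and $j\in[n]$,
$$\frac{\det L_{S-i+j}}{\det L_S}=F_{ij}^2+R^S_{jj}\,(L_S^{-1})_{ii}, \tag{12}$$
where the left side is read as zero if $j\in S-i$.

Indeed, the left side is the ratio of the squared distances of $b_j$ and $b_i$ from the span of $\{b_l:l\in S-i\}$. The squared distance of $b_i$ is $1/(L_S^{-1})_{ii}$. The vector $b_j$ equals $\sum_{l\in S}F_{lj}b_l$ plus a vector of squared norm $R^S_{jj}$ that is orthogonal to every $b_l$ with $l\in S$.

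**Proof of Corollary 1.** We implement the proof of Theorem 2. Pivoted Cholesky finds a set in the support from $O(nk)$ entries.

By (12), each of the $O(k\log n)$ down-up steps reads one new column. It takes $O(nk)$ time if we maintain $F$, $L_S^{-1}$ and the diagonal of $R^S$ by rank-one updates.

For an anchor with support $H$, let $D=\operatorname{diag}(h_H)$ and $X=\sum_jh_jb_jb_j^\top$. For $i\ge1$,
$$b_j^\top X^ib_j=L_{j,H}(DL_H)^{i-1}DL_{H,j}.$$
By Lemma 5, $p_j\propto L_{jj}-L_{j,H}KL_{H,j}$ for an $|H|\times|H|$ matrix $K$ computable in time $O(k|H|^3)$. Each of the $O(\log n)$ anchors therefore costs $O(nk\log n)$ entries and $\widetilde O(nk^2+k^4)$ time.

A run of Algorithm 1 reads the principal submatrix on $\widetilde O(k)$ items and makes $\widetilde O(k)$ evaluations on it. The random tape lengths and the fallback are accounted for as in the proof of Theorem 1. ∎

**Proof of Lemma 6.** By (7) and (12),
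$$\kappa:=\Phi_L(\mathbf 1_S)=\|F\|_F^2+\operatorname{tr}(R^S)\operatorname{tr}(L_S^{-1})\ge1.$$
Let $V_i$ be the span of the columns of $L$ indexed by $S-i$. Then
$$\operatorname{dist}(c_i,V_i)\ge\sigma_{\min}(L_{:,S})\ge\lambda_{\min}(L_S)\ge1/\operatorname{tr}(L_S^{-1}).$$
Since $L=L_{:,S}F+R^S$, we also have
$$\operatorname{dist}(c_j,V_i)\le|F_{ij}|\operatorname{dist}(c_i,V_i)+\|R^S_{:,j}\|.$$
Finally, $\|R^S\|_F\le\operatorname{tr}R^S$ because $R^S$ is psd. Applying (7) to volume sampling gives
$$\Phi_{L^2}(\mathbf 1_S)=\sum_{i\in S}\sum_{j}\frac{\operatorname{dist}(c_j,V_i)^2}{\operatorname{dist}(c_i,V_i)^2}\le2\|F\|_F^2+2k\big(\operatorname{tr}R^S\cdot\operatorname{tr}L_S^{-1}\big)^2\le4k\kappa^2.\qquad∎$$

**Proof of Lemma 7.** Draw $M=\lceil8d\ln(4d)\rceil$ i.i.d. row indices $i_a$ with probabilities $q_i=\|U_{i,:}\|^2/d$, and set
$$\Omega=\frac1M\sum_a\frac{\mathbf 1_{i_a}\mathbf 1_{i_a}^\top}{q_{i_a}}.$$
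By the matrix Chernoff bound [Tro12], the inequality $U^\top\Omega U\succeq I/2$ fails with probability at most $de^{-M/(8d)}\le1/2$. Redraw until it holds, and put $Z=(U^\top\Omega U)^{-1}U^\top\Omega$. Then $ZU=I$.

For $y'=(I-UU^\top)y$, we have
$$\|(I-UZ)y\|^2=\|y'\|^2+\|Zy'\|^2\le\|y'\|^2+4\|U^\top\Omega y'\|^2.$$
Before conditioning on success, $U^\top\Omega y'$ is an average of $M$ i.i.d. vectors with mean zero and second moment at most $d\|y'\|^2$. Conditioning at most doubles its expected squared norm. The expectation of the right side is therefore at most $(1+8d/M)\|y'\|^2\le2\|y'\|^2$. ∎
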